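# Staying in the Dark: A Junta Theorem for Classifier Metrics with Labels Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple imputation describes uncertainty about a classifier metric by keeping the observed test labels and simulating the missing ones. We ask what the observed labels are worth if missingness may depend, even slightly, on the labels. We condition on the features and assume independent labels with known probabilities. Each item's missingness probabilities may vary within a small radius of nominal values that are bounded away from 0 and 1.

If the label probabilities are bounded below, then for *every* metric, binary or multi-class, a rule reading only a bounded number of labels comes within any prescribed tolerance of the minimax Brier risk. The bound depends on neither the metric nor the test set size $n$. For binary labels with arbitrary probabilities, and any metric that one label changes by $O(1/n)$, discarding all observed labels is minimax in squared error up to $o(1/n)$. For non-degenerate precision, recall, accuracy, $F_1$ and ROC-AUC, the labels lose their value as the radius passes $n^{-1/2}$.

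## 1 INTRODUCTION

Test labels are often unavailable when a classifier has to be evaluated. They may be Missing Completely at Random (MCAR), Missing at Random (MAR) given the features, or Missing Not at Random (MNAR), in which case a label influences whether it is seen (Rubin, 1976). The last possibility can rarely be excluded.

Dervovic and Cashmore (2025) propose Performance Estimation by Multiple Imputation (PEMI). It keeps the observed labels, draws the others from a calibrated model, and returns a predictive distribution for the value of a metric on the complete test set. They report encouraging MNAR experiments and point to MNAR-aware calibration. This leaves a basic question open: given a perfect calibrator, what is the best predictive distribution when the missingness mechanism is not known exactly?

This work answers the question in the minimax sense, conditionally on the features, for mechanisms that may vary from item to item. Theorem 1 shows that, when label and missingness probabilities are bounded away from 0 and 1, an arbitrarily small perturbation of the mechanism makes all but boundedly many observations nearly independent of the metric. Nothing is assumed about the metric. Corollary 2 then characterises the metrics for which observed labels have any worst-case value.

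For binary labels we can drop the assumption on the label probabilities. Theorem 3 shows that, for metrics with bounded differences, it is asymptotically optimal to impute *every* label, including those that were observed. Theorem 4 locates the transition for the usual metrics. Above it, with 30% of labels missing, no interval as narrow as PEMI's 90% interval has asymptotic worst-case coverage above 64%.

**Related Work.** Meng (2018) shows that a small selection bias caps the effective sample size of a sample mean. Copas and Eguchi (2001) study local sensitivity to such bias, Ma et al. (2024) give minimax rates for estimation beyond MCAR, and Molenberghs et al. (2008) discuss the underlying non-identifiability. These works concern particular parameters, and our Theorem 4 is in their tradition. Theorem 1 is a form of Meng's paradox for all functions of the labels and all procedures. We know of no earlier result of this generality.

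The junta theorems of Friedgut (1998) and Bourgain (2002) assume small total influence or very small Fourier tails. Predictability under a known noise does not force a junta, as majority shows (Benjamini et al., 1999). Here the junta arises because the noise is unknown. Adversaries who inspect the whole sample can exploit concentration of measure (Mahloujifar et al., 2019), but our mechanism is fixed before the labels are drawn. Blanc and Valiant (2024) relate the two kinds of adversary by subsampling, which does not preserve a metric of the realised sample.

Our proof borrows from De and Servedio (2014) the idea of splitting a polynomial into products and a part with small singular values. It also uses a regularity argument of a standard kind (see Jones, 2016) and classical Markov–Kakutani averaging. The main new ingredient is Proposition 5.

## 2 PROBLEM SETUP

Fix a trained model and test features $x_1,\dots,x_n$. As in PEMI, everything is conditional on the features. The labels $Y_i$ are independent and take values in a finite set $\mathcal Y$, with laws $p_i$ that the evaluator knows. For binary labels we also write $p_i=\mathbb P[Y_i=1]$. A *metric* is any function $Q:\mathcal Y^n\to\mathbb R$, and the target is its realised value $Q=Q(Y)$.

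**Missing Labels.** A *mechanism* is an array $\pi=(\pi_i(y))$. Given $Y$, the flags $M_i$ are independent with $\mathbb P[M_i=1\mid Y]=\pi_i(Y_i)$. We observe $Y_i^*=Y_i$ if $M_i=0$, and $Y_i^*=\texttt{NA}$ otherwise. When the features are distinct, every such array arises from some function $\mathbb P[M=1\mid X=x,Y=y]$. The mechanism is MAR if $\pi_i(y)$ does not depend on $y$.

Throughout, $\pi^0$ is a nominal mechanism with $c\le\pi_i^0(y)\le 1-c$ for a constant $c>0$. For a radius $0<r\le c/2$, the true mechanism is known only to lie in
$$\mathcal M_r=\{\pi:\ |\pi_i(y)-\pi_i^0(y)|\le r\ \text{ for all } i,y\}.$$
When a mechanism is drawn from a prior, it is drawn independently of $Y$.

**Scoring.** An *evaluator* $\widehat F$ maps $Y^*$ to a cdf. For any probability measure $w$ on thresholds, we use the weighted Brier score and its worst-case risk,
$$\ell(F,q)=\int\big(F(t)-\mathbf 1\{q\le t\}\big)^2\,w(dt),\qquad 
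\mathcal R(\widehat F)=\sup_{\pi\in\mathcal M_r}\mathbb E_\pi\,\ell\big(\widehat F(Y^*),Q\big).$$

## 3 BLIND ESTIMATION

Run PEMI as though every label were missing. With unlimited imputations, the output is $F_Q(t)=\mathbb P[Q\le t]$. We call this the *blind* evaluator. It is the approach of label-free performance estimation (Kivimäki et al., 2025).

The law of $Y$ does not depend on the mechanism. The blind evaluator therefore has an exactly uniform probability integral transform, after randomising at atoms, under every mechanism. Its apparent drawback is width. For a linear metric under MCAR with missing fraction $\delta$, PEMI has on average only $\delta$ times its variance. One would expect most of this gain to survive when $r$ is small.

## 4 THE VALUE OF OBSERVED LABELS

Proofs are in Appendix A.

**Theorem 1 (Junta Theorem).** *For every $K\in\mathbb N$ and $\varepsilon>0$ there is $J=J(c,r,K,\varepsilon)$ with the following property. Let $n$ be arbitrary, let $p_i(y)\ge c$ for all $i,y$, and let $f$ be a function on $\mathcal Y^n$ with at most $K$ values. Then there are a set $A\subseteq[n]$ with $|A|\le J$ and a prior on the mechanisms of the items outside $A$, supported within $r$ of $\pi^0$, under which*
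$$\mathrm d_{\mathsf{TV}}\Big(\mathrm{Law}\big(f(Y),Y_A,Y^*_{A^c}\big),\ \mathrm{Law}\big(f(Y),Y_A\big)\otimes\mathrm{Law}\big(Y^*_{A^c}\big)\Big)\le\varepsilon .$$
*If $\pi^0$ is MAR, every mechanism in the support gives the missingness flags the same law as $\pi^0$ does.*

Thus the observations outside $A$ could be replaced by an independent simulation. To state the consequence for evaluators, define
$$\Delta=\mathcal R(F_Q)-\inf_{\widehat F}\mathcal R(\widehat F),\qquad 
v_j=\max_{|A|\le j}\int\mathbb V\big[\mathbb P[Q\le t\mid Y_A]\big]\,w(dt).$$
Here $\Delta$ is the worst-case value of all the observed labels, and $v_j$ is the value of knowing the best $j$ labels.

**Corollary 2 (Characterisation).** *Let $p_i(y)\ge c$ for all $i,y$. For every $\varepsilon>0$ there is $J=J(c,r,\varepsilon)$ such that the following hold for every $n$, $Q$ and $w$.*

1. *There is a set $A$ with $|A|\le J$ such that each evaluator $\widehat F$ is matched by an evaluator $\widehat F'$ reading only $Y_A^*$, in the sense that $\mathcal R(\widehat F')\le\mathcal R(\widehat F)+\varepsilon$.*
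2. *We have $\sup_j\,(c/2)^jv_j\le\Delta\le v_J+\varepsilon$.*

*Hence, along any sequence of problems with $c$ and $r$ fixed, $\Delta\to0$ if and only if $v_j\to0$ for every fixed $j$.*

**Metrics with Bounded Differences.** Useful metrics are not controlled by a few test points. For these, the label probabilities may be arbitrary.

**Theorem 3 (Optimality of Blind Estimation).** *Fix $c,r,C,\varepsilon>0$. The following holds for all $n\ge n_0(c,r,C,\varepsilon)$. Let the labels be binary with any $p_i\in[0,1]$, and suppose that changing one label changes $Q$ by at most $C/n$. Then every estimator $\widehat q$ satisfies*
$$\sup_{\pi\in\mathcal M_r}\mathbb E_\pi\big(\widehat q(Y^*)-Q\big)^2\ \ge\ \mathbb V[Q]-\frac{\varepsilon}{n}.$$

The blind estimate $\mathbb E[Q]$ has error exactly $\mathbb V[Q]$, which is typically of order $1/n$. The theorem covers accuracy, binned calibration error with any number of bins, and the best accuracy among any collection of classifiers. The last two need not be asymptotically linear or Gaussian.

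**Idea of the Proof.** Perturbing the mechanism by a vector $\theta$ can imitate a tilt of the label law. Let $G(\theta)$ be the resulting mean of a bounded statistic $g(Y^*)$. Since masking damps high-degree terms, the covariance of $g$ with a function of the labels is close to $DG(\theta)$, where $D$ is a differential operator of bounded order. We need a prior on a small cube that averages $DG$ to nearly zero for all such $G$ at once.

A first-order derivative is averaged out by spreading $\theta$ along a line. For higher orders we build a random walk whose steps are tiny in every coordinate, but whose generator is approximately a multiple of the required operator. Averaging over the time of the walk then gives a telescoping sum.

## 5 THRESHOLDS

We now take binary labels with $p_i\in(0,1)$ and let $r=r_n$ shrink. Call a sequence of metrics *regular* if, for some constants $\mu_n$ and $\sigma_n>0$,
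$$\frac{Q-\mu_n}{\sigma_n}=W+o_{\mathbb P}(1),\qquad W=\sum_i a_i(Y_i-p_i),\qquad \mathbb V[W]=1,\qquad \max_i|a_i|=O(n^{-1/2}).$$

Precision, recall, accuracy and $F_1$ are smooth functions of $\mathrm{TP}/n$ and $\mathrm{FN}/n$. With distinct scores, ROC-AUC is a smooth function of $\sum_iY_i/n$ and $\sum_i\mathrm{rank}_i\,Y_i/n^2$, by the Mann–Whitney identity. By Taylor's theorem, all five are regular when they are *non-degenerate*: their normalised denominators have means bounded away from zero, and their linear terms have variance of order $1/n$.

**Theorem 4 (Threshold).** *Fix $c$.*

1. *For every $\pi\in\mathcal M_r$, the laws of $(Y,Y^*)$ under $\pi$ and $\pi^0$ are within $r\sqrt{n/c}$ in total variation. So if $r_n\sqrt n\to0$, every coverage guarantee under $\pi^0$ persists asymptotically on $\mathcal M_{r_n}$.*
2. *If $r_n\sqrt n\to\infty$ and the metrics are regular, there are priors on $\mathcal M_{r_n}$ under which*
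$$\mathbb E\,\mathrm d_{\mathsf{KS}}\Big(\mathrm{Law}\Big(\frac{Q-\mu_n}{\sigma_n}\,\Big|\,Y^*\Big),\ \mathcal N(0,1)\Big)\to0,$$
*where $\mathrm d_{\mathsf{KS}}$ is the Kolmogorov–Smirnov distance. In particular, any interval rule of length at most $2z\sigma_n$ has worst-case coverage at most $2\Phi(z)-1+o(1)$.*

**Consequences for PEMI.** Let $\pi^0$ be MCAR with rate $\delta$. The missing part of $W$ is asymptotically $\mathcal N(0,\delta)$, so PEMI's 90% interval has asymptotic half-width $1.645\sqrt\delta\,\sigma_n$. Part 2 gives the following ceilings for any interval of that width, however it is centred.

| Missing fraction $\delta$ | 0.1 | 0.2 | 0.3 |
|---|---|---|---|
| Ceiling on asymptotic worst-case coverage | 0.397 | 0.538 | 0.632 |

**No Universal Rate.** Take $p_i=1/2$ and the same $\pi^0$. Split the items into $m=n/j$ blocks of size $j$, and let
$$X=m^{-1/2}\sum_{\text{blocks}}\ \prod_{i\in\text{block}}(2Y_i-1).$$
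Estimate $X$ by summing over the fully observed blocks only. Before normalisation, each block's error has mean at most $r^j$ in absolute value and second moment at most $1-(1-\delta-r)^j$. The squared error is therefore at most $1-(1-\delta-r)^j+mr^{2j}$, against $1$ for the blind estimate.

So the labels remain useful when $r\ll n^{-1/(2j)}$, although $X/\sqrt n$ has differences $O(1/n)$. No radius $n^{-\alpha}$ with $\alpha>0$ can replace the fixed $r$ in Theorem 3.

**Rare Labels.** The lower bound on $p_i(y)$ in Theorem 1 cannot be dropped. Take $p_i=1/n$ and let $f$ indicate that some label is positive. Checking for an observed positive errs with probability at most $\delta+r$. Any rule using boundedly many labels errs with probability at least $e^{-1}-o(1)$.

## 6 CONCLUSION

In the model studied here, a perfect calibrator does not make imputation robust to MNAR. For regular metrics, the gain of PEMI over blind evaluation depends on knowing the mechanism to within order $n^{-1/2}$. For general metrics, with a fixed radius and label probabilities bounded below, any gain that survives comes from boundedly many items.

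These are worst-case statements. They do not cover the two-parameter model in which missingness depends on the label alone, which is the setting of the MNAR experiments of Dervovic and Cashmore. Nor do they deny that labels are useful for checking the calibrator. Three questions remain:

- How large must $J$ be? Our proof gives an enormous bound.
- What replaces a junta when labels are rare?
- Which metrics obey the theorem if the mechanism must be chosen before the features are drawn?

## A Proofs and Ancillary Results

We use two standard facts about uniform random signs $x$ (O'Donnell, 2014, Chapters 2 and 9).

- If $x'$ is a $\rho$-correlated copy of $x$, then $\mathbb E[P(x)P(x')]=\sum_S\rho^{|S|}\widehat P(S)^2$ for every function $P$, where $\widehat P(S)=\mathbb E[P(x)x^S]$ and $x^S=\prod_{i\in S}x_i$.
- If $P$ has degree at most $q$, then $\mathbb E[P^4]\le9^q(\mathbb E[P^2])^2$. This is Bonami's lemma.

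### A.1 Averaging Out a Differential Operator

Let $\mathcal V$ be a finite set of variables. An *array* of degree $j$ is a real family $a=(a_S)$ indexed by the $j$-subsets of $\mathcal V$, and extended by zero to other subsets. Put
$$\|a\|^2=\sum_Sa_S^2,\qquad \mathrm{Inf}_i(a)=\sum_{S\ni i}a_S^2,\qquad D_a=\sum_Sa_S\partial_S,$$
where $\partial_S=\prod_{i\in S}\partial/\partial\theta_i$.

For $R\ge1$, a multi-affine polynomial $G$ is *$(R,r)$-admissible* if
$$\sum_{S\subseteq\mathcal V}R^{-|S|}\big(\partial_SG(\theta)\big)^2\le1\qquad\text{for all }\theta\in[-r,r]^{\mathcal V}.$$
On that cube, $|G|\le1$ and $|D_aG|\le R^{j/2}\|a\|$. A finitely supported probability measure $\mu$ on the cube *$(R,r,\varepsilon)$-annihilates* $a$ if $|\int D_aG\,d\mu|\le\varepsilon$ for every $(R,r)$-admissible $G$.

**Proposition 5.** *For all $j\ge1$, $R\ge1$, $r>0$ and $\varepsilon\in(0,1]$ there is $\kappa(j,R,r,\varepsilon)>0$, independent of $\mathcal V$, with the following property. Every array of degree $j$ with $\|a\|\le1$ and all influences at most $\kappa$ has an $(R,r,\varepsilon)$-annihilator.*

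We first record two closure properties.

*Convolution.* Suppose that $\mu_t$ is an $(R_t,r_t,\varepsilon_t)$-annihilator of $a_t$ for each $t$, and that $\sum_tr_t\le r$. Then the convolution of all the $\mu_t$ is an $(R_t,r,\varepsilon_t)$-annihilator of each $a_t$. To see this, condition on the other summands and translate $G$.

*Differentiation.* If $G$ is $(R,r)$-admissible and $v$ is a unit array of degree $k$, then $(2R)^{-k/2}D_vG$ is $(2R,r)$-admissible. Indeed, Cauchy–Schwarz and $\partial_i^2G=0$ give
$$\sum_S(2R)^{-|S|}(\partial_SD_vG)^2\le\sum_T\binom{|T|}{k}(2R)^{k-|T|}(\partial_TG)^2\le(2R)^k .$$

Call $a$ *partite* if there are disjoint groups $I_1,\dots,I_j\subseteq\mathcal V$ such that each set in its support has one element from each group. For $\emptyset\ne B\subsetneq[j]$, the *unfolding* $a_B$ is $a$ viewed as a matrix with rows indexed by $\prod_{b\in B}I_b$ and columns by $\prod_{b\notin B}I_b$. A partite array is *$\varphi$-flat* if $\|a\|\le1$, all influences are at most $\varphi^2$, and all unfoldings have operator norm at most $\varphi$.

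For such an array let $q=j-1$, let $x$ be uniform signs on $I_1\cup\dots\cup I_q$, and define the vector $\Psi(x)$ by
$$\Psi_l(x)=\sum_{i_1,\dots,i_q}a_{\{i_1,\dots,i_q,l\}}\,x_{i_1}\cdots x_{i_q},\qquad l\in I_j .$$
When $j=1$, this is the constant vector $a$.

**Lemma 6.** *If $a$ is $\varphi$-flat and $x,x'$ are $\rho$-correlated with $\rho\in[0,1]$, then $\langle\Psi(x),\Psi(x')\rangle$ has mean $\rho^q\|a\|^2$ and variance at most $3^q\varphi^2$.*

*Proof.* For $b\le q$, write the matrix $(x_ix'_{k})_{i,k\in I_b}$ as $\rho\,\mathrm{Id}+\Xi_b$. The $\Xi_b$ are independent and centred. For any matrix $C$,
$$\mathbb E\langle C,\Xi_b\rangle^2=\sum_{i\ne k}\big(C_{ik}^2+\rho^2C_{ik}C_{ki}\big)+(1-\rho^2)\sum_iC_{ii}^2\le2\|C\|_F^2 .$$
Hence the second-moment operator of $\bigotimes_{b\in B}\Xi_b$ has norm at most $2^{|B|}$. Expanding the product over groups gives
$$\langle\Psi(x),\Psi(x')\rangle=\rho^q\|a\|^2+\sum_{\emptyset\ne B\subseteq[q]}\rho^{q-|B|}\Big\langle a_Ba_B^{\mathsf T},\ \bigotimes_{b\in B}\Xi_b\Big\rangle .$$
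The terms of the sum are centred and orthogonal. Also $\|a_Ba_B^{\mathsf T}\|_F\le\|a_B\|_{\rm op}\|a\|\le\varphi$. Since $\sum_B2^{|B|}\le3^q$, the result follows. ∎

The next lemma constructs the step of the random walk. Its key feature is that the step size $\tau$ may be arbitrarily small compared with the signal $s$.

**Lemma 7.** *Let $s,\tau>0$ satisfy $R^js^2\le1$ and $R\tau^2\le1$. There is $\varphi=\varphi(j,R,s,\tau)>0$ such that each $\varphi$-flat array $a$ of degree $j$ admits a finitely supported random vector $h\in[-\tau,\tau]^{\mathcal V}$ with*
$$\sum_{S\neq\emptyset}R^{|S|}\big(\mathbb E[h^S]-sa_S\big)^2\le(R^js^2)^2. \tag{1}$$

*Proof.* Throughout, $o(1)$ refers to $\varphi\to0$, uniformly in $\mathcal V$ and $a$. Put $t=s\tau^{-q}$ and
$$E=\{\|\Psi(x)\|_2^2\le2,\ \ t\|\Psi(x)\|_\infty\le\tau\}.$$
Lemma 6 with $\rho=1$ gives $\mathbb P[\|\Psi\|_2^2>2]\le3^q\varphi^2$ and $\mathbb E\|\Psi\|_2^4\le1+3^q\varphi^2$. Since $\mathbb E[\Psi_l^2]=\mathrm{Inf}_l(a)$, Bonami's lemma gives $\sum_l\mathbb E[\Psi_l^4]\le9^q\varphi^2$. By Markov's inequality and Cauchy–Schwarz, $\mathbb P[E^c]=o(1)$ and $\mathbb E[\|\Psi\|_2^2\mathbf 1_{E^c}]=o(1)$.

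Let $\widetilde\Psi=\Psi\mathbf 1_E$. Define $h$ to be $\tau x$ on $I_1\cup\dots\cup I_q$, to be $t\widetilde\Psi(x)$ on $I_j$, and to be zero elsewhere. Only sets $S=S'\cup S''$ with $S'\subseteq I_1\cup\dots\cup I_q$ and $S''\subseteq I_j$ contribute to (1). For these,
$$\mathbb E[h^S]=\tau^{|S'|}t^{|S''|}\,\mathbb E\big[x^{S'}\widetilde\Psi^{S''}\big].$$
We split the sum according to $|S''|$.

If $S''=\emptyset$, both $\mathbb E[h^S]$ and $a_S$ vanish.

If $S''=\{l\}$, replacing $\widetilde\Psi$ by $\Psi$ would give exactly $sa_S$. By Parseval and $R\tau^2\le1$, these terms total at most $Rt^2\,\mathbb E[\|\Psi\|_2^2\mathbf 1_{E^c}]=o(1)$.

For the remaining terms, let $x'$ be $\rho$-correlated with $x$, where $\rho=R\tau^2$. Put $\Lambda=Rt^2\langle\widetilde\Psi(x),\widetilde\Psi(x')\rangle$. These terms total
$$\sum_{k\ge2}(Rt^2)^k\sum_{|S''|=k}\mathbb E\big[\widetilde\Psi^{S''}(x)\,\widetilde\Psi^{S''}(x')\big]\le\sum_{k\ge2}\frac{\mathbb E[\Lambda^k]}{k!}=\mathbb E\big[e^\Lambda-1-\Lambda\big].$$
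The inequality holds because each additional term, which has a repeated index, is of the form $\mathbb E[P(x)P(x')]\ge0$.

Now $|\Lambda|\le2Rt^2$, a bound that does not depend on $\varphi$. By Lemma 6, $\Lambda-\lambda_0\to0$ in probability, where $\lambda_0=Rt^2\rho^q\|a\|^2\le R^js^2\le1$. The last expectation is therefore at most $(e-2)(R^js^2)^2+o(1)$. As $e-2<1$, inequality (1) holds for small $\varphi$. ∎

#### Proof of Proposition 5

*Step 1: flat arrays.* Choose, in this order,
$$s=\frac{\varepsilon}{2R^j},\qquad L=\Big\lceil\frac4{s\varepsilon}\Big\rceil,\qquad\tau=\min\{r/L,\,R^{-1/2}\},$$
and then $\varphi$ from Lemma 7. Let $a$ be $\varphi$-flat, with associated vector $h$. A multi-affine $G$ satisfies $G(\theta+h)=\sum_Sh^S\partial_SG(\theta)$ exactly. For admissible $G$ and $\theta$ in the cube, (1) and Cauchy–Schwarz give
$$\big|\mathbb E\,G(\theta+h)-G(\theta)-sD_aG(\theta)\big|\le R^js^2 .$$
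Let $\theta_k$ be the sum of $k$ independent copies of $h$. It lies in the cube for $k\le L$. Let $\mu$ be the average of the laws of $\theta_0,\dots,\theta_{L-1}$. Telescoping,
$$\Big|\int D_aG\,d\mu\Big|\le R^js+\frac{|\mathbb E\,G(\theta_L)-G(0)|}{sL}\le\varepsilon .$$

*Step 2: partite arrays.* We use induction on $j$, for all $R,r,\varepsilon$ at once. Let $\varphi\le1$ be the flatness that Step 1 requires for the parameters $(R,r/2,\varepsilon/2)$, and take $\kappa\le\varphi^2$. If $j=1$, then $a$ is flat and we are done.

Let $j\ge2$. While some unfolding $a_B$ of the current array has top singular value $\sigma>\varphi$, subtract the corresponding component $\sigma uv^{\mathsf T}$, where $u$ and $v$ are unit vectors. The new matrix equals both $a_B(\mathrm{Id}-vv^{\mathsf T})$ and $(\mathrm{Id}-uu^{\mathsf T})a_B$. So no row or column norm increases, and hence no influence increases. Also $u=a_Bv/\sigma$ has influences at most $\kappa/\varphi^2$.

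Each subtraction lowers the squared norm by more than $\varphi^2$. The process therefore ends with
$$a=a'+\sum_{t=1}^T\sigma_t\,u_t\otimes v_t,\qquad T\le\varphi^{-2},\qquad\sigma_t\le1,$$
where $a'$ is $\varphi$-flat and each $u_t$ is partite of degree between $1$ and $j-1$.

For small enough $\kappa$, induction gives each $u_t$ an annihilator with parameters
$$\big(2R,\ \ r\varphi^2/2,\ \ \varepsilon\varphi^2(2R)^{-j/2}/2\big).$$
Let $\mu$ be the convolution of these with the $(R,r/2,\varepsilon/2)$-annihilator of $a'$. We have $D_{u_t\otimes v_t}G=D_{u_t}(D_{v_t}G)$, so the two closure properties give $|\int D_{u_t\otimes v_t}G\,d\mu|\le\varepsilon\varphi^2/2$. Adding these bounds to the one for $a'$ gives $|\int D_aG\,d\mu|\le\varepsilon$.

*Step 3: general arrays.* Colour the variables independently and uniformly with $j$ colours, and keep $a_S$ only when $S$ receives every colour. This happens with probability $\gamma_j=j!/j^j$. The result is partite, and neither its norm nor its influences exceed those of $a$.

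For $N$ independent colourings, with resulting arrays $a^{(1)},\dots,a^{(N)}$, the array $\bar a=(\gamma_jN)^{-1}\sum_ka^{(k)}$ satisfies $\mathbb E\|\bar a-a\|^2\le(\gamma_jN)^{-1}$. Take $N=\lceil4R^j/(\gamma_j\varepsilon^2)\rceil$ and fix colourings with $R^{j/2}\|\bar a-a\|\le\varepsilon/2$. For small $\kappa$, Step 2 gives each $a^{(k)}$ an $(R,r/N,\gamma_j\varepsilon/2)$-annihilator. Their convolution is an $(R,r,\varepsilon)$-annihilator of $a$. ∎

### A.2 Mechanisms That Imitate a Change of Label Law

For a function $u$ on $\mathcal Y$, put $\Gamma_i^\pi u(z)=\mathbb E_\pi[u(Y_i)\mathbf 1\{Y_i^*=z\}]$. The law of $Y_i^*$ is $P_i=\Gamma_i^\pi1$. For $u$ with mean zero under $p_i$, define
$$U_iu=\frac{\Gamma_i^{\pi}u}{P_i}=\mathbb E_\pi[u(Y_i)\mid Y_i^*],\qquad V_iu=\frac{\Gamma_i^{\pi^0}u}{P_i}.$$
Both operators map mean-zero functions in $L^2(p_i)$ to mean-zero functions in $L^2(P_i)$. The following lemma needs only $p_i(y)>0$.

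**Lemma 8.** *Let $\xi_i$ have mean zero under $p_i$, with $|\xi_i|\le\beta$ and $\gamma:=2\beta/\sqrt c\le c/4$. Define $\pi$ by*
$$1-\pi_i(y)=\big(1-\pi_i^0(y)\big)\big(1+\xi_i(y)\big). \tag{2}$$
*Then $|\pi_i-\pi_i^0|\le\beta$ and $P_i=\Gamma_i^{\pi^0}(1+\xi_i)$. Moreover,*
$$\|U_i\|^2\le1-c/2,\qquad\|U_i-V_i\|\le\gamma,\qquad\|V_i\|\le1.$$

*Proof.* The first claim is immediate and gives $\pi_i(y)\in[c/2,1-c/2]$. The measures $P_i$ and $\Gamma_i^{\pi^0}(1+\xi_i)$ agree on $\mathcal Y$ and both have mass one, so they are equal. For mean-zero $u$,
$$\|u\|^2-\|U_iu\|^2=\min_{b\in\mathbb R}\mathbb E\big[\pi_i(Y_i)(u(Y_i)-b)^2\big]\ge\tfrac c2\|u\|^2 .$$
Separating the outcomes in $\mathcal Y$ from $\texttt{NA}$,
$$\|(U_i-V_i)u\|^2\le\sum_y\frac{\beta^2p_i(y)u(y)^2}{1-\pi_i(y)}+\frac{\beta^2\|u\|^2}{P_i(\texttt{NA})}\le\frac{4\beta^2}{c}\|u\|^2 .$$
Finally, $\|V_i\|\le\sqrt{1-c/2}+c/4\le1$. ∎

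### A.3 Proof of Theorem 1

We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/(2K)$ and choose $d$ with $(1-c/2)^{d/2}\le\eta$. Choose $0<\beta\le r$ with $\gamma=2\beta/\sqrt c\le\min\{c/4,\eta/d\}$, and put $r_0=c\beta$.

For each item $i$, fix an orthonormal basis $(\chi_{i\alpha})_\alpha$ of the mean-zero functions in $L^2(p_i)$. The variables of Section A.1 will be the pairs $(i,\alpha)$. For a set $S$ of variables belonging to distinct items, let $\iota(S)$ be its set of items and $\chi_S=\prod_{(i,\alpha)\in S}\chi_{i\alpha}$. The $\chi_S$ form an orthonormal basis for functions of $Y$.

*Step 1: choice of $A$.* For each value $b$ of $f$, let $f_b=\mathbf 1\{f=b\}$. Put $m(S)=\sum_b\langle f_b,\chi_S\rangle^2$, so that $\sum_Sm(S)=1$. For $i\notin A$ define
$$I_A(i)=\sum\big\{m(S):\ i\in\iota(S),\ |\iota(S)\setminus A|\le d\big\}.$$
Then $\sum_{i\notin A}I_A(i)\le d$. With $\kappa$ from Proposition 5, put
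$$N_k=\lceil Kdc^{-k}\rceil,\qquad\kappa_k=c^k\min_{1\le j\le d}\kappa(j,1,r_0/N_k,\eta/d).$$
Starting from $A_0=\emptyset$, let
$$A_{t+1}=A_t\cup\{i\notin A_t:\ I_{A_t}(i)>\kappa_{|A_t|}\}.$$
Then $|A_{t+1}|\le|A_t|+d/\kappa_{|A_t|}$.

Let $m_t$ be the total mass of the sets $S$ for which $|\iota(S)\setminus A_t|\le d$ and $\iota(S)$ meets $A_{t+1}\setminus A_t$. Each time $S$ is counted, $|\iota(S)\setminus A_t|$ strictly decreases. So $S$ is counted at most $d$ times, and $\sum_tm_t\le d$. Fix $t\le d/\eta^2$ with $m_t\le\eta^2$, and put $A=A_t$ and $A'=A_{t+1}$. The size of $A$ is bounded in terms of $c,r,K,\varepsilon$ alone.

*Step 2: the prior.* For $y\in\mathcal Y^A$, regard $f_{y,b}=f_b(y,\cdot)$ as a function of $Y_{A^c}$. Split its expansion as
$$f_{y,b}-\mathbb E f_{y,b}=f^{\rm high}_{y,b}+f^{\rm mid}_{y,b}+f^{\rm low}_{y,b}.$$
The high part has the terms of degree above $d$. The middle part has the remaining terms that involve an item of $A'\setminus A$. The low part has the rest.

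By Parseval, $\sum_b\mathbb E\|f^{\rm mid}_{Y_A,b}\|^2=m_t\le\eta^2$. Likewise, a variable of item $i\notin A'$ has influence at most
$$I_A(i)/\mathbb P[Y_A=y]\le c^{-|A|}\kappa_{|A|}$$
in the coefficients of $f^{\rm low}_{y,b}$. Splitting the low parts by degree gives at most $N_{|A|}$ arrays, each of norm at most one. By Proposition 5 and convolution, a single measure $\mu$ is a $(1,r_0,\eta/d)$-annihilator of all of them.

For $\|\theta\|_\infty\le r_0$ and $i\notin A$, use the mechanism (2) with $\xi_i=\sum_\alpha\theta_{i\alpha}\chi_{i\alpha}$. Since $p_i(y)\ge c$ and $|\mathcal Y|\le1/c$, we have $|\xi_i|\le\|\xi_i\|_2/\sqrt c\le r_0/c=\beta$, so Lemma 8 applies. The prior is obtained by drawing $\theta$ from $\mu$. If $\pi^0$ is MAR, then (2) leaves each $\mathbb P[M_i=1]$ unchanged, which proves the last claim of the theorem.

*Step 3: covariances are derivatives.* Fix a function $g$ of $Y^*_{A^c}$ with $|g|\le1$, and let $G(\theta)=\mathbb E_\theta[g]$. By Lemma 8,
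$$G(\theta)=\sum_zg(z)\prod_{i\notin A}\Gamma_i^{\pi^0}\Big(1+\sum_\alpha\theta_{i\alpha}\chi_{i\alpha}\Big)(z_i),$$
which is multi-affine in $\theta$.

Extend $U_i$ and $V_i$ by $1\mapsto1$, and let $U$ and $V$ be their tensor products over $i\notin A$. Components with different item sets have orthogonal images under these maps. Lemma 8 therefore shows that $V$ is a contraction, and that
$$\|Uf^{\rm high}_{y,b}\|\le\eta,\qquad\|(U-V)f^{\rm low}_{y,b}\|\le d\gamma\le\eta .$$

Differentiating gives $\partial_SG(\theta)=\mathbb E_\theta[g\,V\chi_S]$ if the variables of $S$ belong to distinct items, and $\partial_SG=0$ otherwise. Thus $\sum_S(\partial_SG)^2=\|V^*g\|^2\le1$, and $G$ is $(1,r_0)$-admissible. Also $\mathbb E_\theta[g\,Vf^{\rm low}_{y,b}]$ is the sum of $D_aG(\theta)$ over the $d$ arrays $a$ of $f^{\rm low}_{y,b}$. Its $\mu$-integral is therefore at most $\eta$ in absolute value.

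Since $U$ is conditional expectation given $Y^*_{A^c}$, these bounds combine to give
$$\Big|\int\mathbb E_\theta\big[(f_{y,b}-\mathbb Ef_{y,b})\,g\big]\,\mu(d\theta)\Big|\le3\eta+\|f^{\rm mid}_{y,b}\|. \tag{3}$$

Twice the total variation distance in the theorem is obtained by maximising the left side of (3) over $g$, summing over $b$, and averaging over $y\sim Y_A$. By Cauchy–Schwarz it is at most $3K\eta+\sqrt K\eta\le2\varepsilon$. ∎

### A.4 Proof of Corollary 2

Let $k=\lceil3/\varepsilon\rceil$ and $f=\lfloor k\,w((-\infty,Q))\rfloor$. For each value $b$ of $f$, choose a value $q_b$ taken by $Q$ on $\{f=b\}$. For $q<q'$ we have $|\ell(F,q)-\ell(F,q')|\le w([q,q'))$. Replacing $Q$ by $q_f$ therefore changes any loss by at most $1/k$.

Apply Theorem 1 to $f$ with tolerance $\varepsilon/3$. Let $Z$ be an independent copy of $Y^*_{A^c}$ under the prior, and define $\widehat F'(z_A)=\mathbb E\,\widehat F(z_A,Z)$. Fix any permitted mechanism on $A$. By Jensen's inequality and Theorem 1,
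$$\begin{aligned}\mathbb E\,\ell(\widehat F'(Y_A^*),Q)&\le\mathbb E\,\ell\big(\widehat F(Y_A^*,Z),q_f\big)+\tfrac1k\\&\le\mathbb E\,\ell\big(\widehat F(Y^*),Q\big)+\tfrac2k+\tfrac\varepsilon3\ \le\ \mathcal R(\widehat F)+\varepsilon .\end{aligned}$$
The second inequality uses that $Y_A^*$ is generated from $Y_A$ with independent randomness. This proves part 1.

Even with $Y_A$ fully known, the smallest risk is at least $\mathcal R(F_Q)-v_J$. Hence $\Delta\le v_J+\varepsilon$.

For the lower bound, take any set $B$ with $|B|\le j$. Report $\mathbb P[Q\le\cdot\mid Y_B]$ when all of $B$ is observed, and $F_Q$ otherwise. Given $Y_B$, the event that $B$ is observed is independent of $Q$ and has probability at least $(c/2)^j$. On that event, the conditional expected gain over $F_Q$ is $\int(\mathbb P[Q\le t\mid Y_B]-F_Q(t))^2\,w(dt)$. Averaging and maximising over $B$ gives $\Delta\ge(c/2)^jv_j$. ∎

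### A.5 Proof of Theorem 3

Put $X=\sqrt n\,(Q-\mathbb EQ)$, and let $\|\cdot\|$ be the $L^2$ norm. Under any prior on $\mathcal M_r$, the smallest squared error for $X$ is $\mathbb V[X]-\|\mathbb E[X\mid Y^*]\|^2$. It suffices to find a prior for which the second term is at most $\varepsilon$.

Let $\eta=\sqrt\varepsilon/6$, $c'=\min\{c,\eta^2/C^2\}$ and $B=\{i:c'\le p_i\le1-c'\}$. The Efron–Stein inequality, applied conditionally on $Y_B$, gives
$$\|X-\mathbb E[X\mid Y_B]\|^2\le\sum_{i\notin B}p_i(1-p_i)\frac{C^2}{n}\le\eta^2 .$$
By McDiarmid's inequality, $|\mathbb E[X\mid Y_B]|$ exceeds $t$ with probability at most $2e^{-2t^2/C^2}$. Truncating and rounding gives a function $f$ of $Y_B$ with $\|X-f\|\le2\eta$. It has at most $K$ values and $|f|\le K$, where $K$ depends only on $C$ and $\eta$.

Apply Theorem 1 to $f$ on the items of $B$, with constant $c'$, radius $\min\{r,c'/2\}$ and tolerance $\eta^2/(4K^2)$. Use the resulting prior on $B\setminus A$, and $\pi^0$ on all other items. Then $\mathbb E[f\mid Y_A,Y^*]=\mathbb E[f\mid Y_A,Y^*_{B\setminus A}]$.

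Let $D$ be the difference between this and $\mathbb E[f\mid Y_A]$. As $Y_A$ and $Y^*_{B\setminus A}$ are independent, $\mathbb E|D|$ is at most $2K$ times the tolerance. Since $|D|\le2K$, we get $\|D\|\le\eta$. Bounded differences also give $|\mathbb E[X\mid Y_A]|\le JC/\sqrt n$. Therefore
$$\|\mathbb E[X\mid Y^*]\|\le\|\mathbb E[X\mid Y_A,Y^*]\|\le\frac{JC}{\sqrt n}+2\|X-f\|+\|D\|\le\frac{JC}{\sqrt n}+5\eta .$$
This is at most $\sqrt\varepsilon$ once $n\ge(JC/\eta)^2$. ∎

### A.6 Proof of Theorem 4

*Part 1.* Given $Y$, each flag contributes Kullback–Leibler divergence at most $r^2/(c(1-c))\le2r^2/c$. Sum over the items and apply Pinsker's inequality.

*Part 2.* Fix $L$ and let $u_i(y)=y-p_i$. For $|t|\le L$, use the mechanism (2) with $\xi_i=ta_iu_i$. For large $n$ it lies in $\mathcal M_{r_n}$, and Lemma 8 holds with $\gamma=O(n^{-1/2})$. For complex-valued $g$ with $|g|\le1$, define the polynomial
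$$H(\zeta)=\sum_zg(z)\prod_i\Gamma_i^{\pi^0}(1+\zeta a_iu_i)(z_i).$$
Then $H(t+\zeta)=\mathbb E_t[g\prod_i(1+\zeta a_iV_iu_i)]$, where $V_i$ is taken at the mechanism $t$. By Cauchy–Schwarz, $|H(t+\zeta)|\le e^{|\zeta|^2/2}$.

Since labels are binary, $e^{\mathrm i\omega a_iu_i}=c_i(1+b_iu_i)$ for constants satisfying $b_i=\mathrm i\omega a_i+O(a_i^2)$ and $\prod_ic_i\to e^{-\omega^2/2}$. Hence
$$\mathbb E_t\big[e^{\mathrm i\omega W}g\big]=\Big(\prod_ic_i\Big)\,\mathbb E_t\Big[g\prod_i(1+A_i)\Big],\qquad A_i=b_iU_iu_i .$$

Put $B_i=\mathrm i\omega a_iV_iu_i$. Then $\sum_i\|B_i\|^2\le\omega^2$ and $\sum_i\|A_i-B_i\|^2=O(1/n)$. By independence, the squared $L^2$ distance between $\prod_i(1+A_i)$ and $\prod_i(1+B_i)$ is
$$\prod_i\big(1+\|A_i\|^2\big)+\prod_i\big(1+\|B_i\|^2\big)-2\,\mathrm{Re}\prod_i\big(1+\langle A_i,B_i\rangle\big).$$
The three products differ by $o(1)$, so this tends to zero. Uniformly in $g$ and in $|t|,|\omega|\le L$, we obtain
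$$\mathbb E_t\big[(e^{\mathrm i\omega W}-e^{-\omega^2/2})\,g\big]=e^{-\omega^2/2}\big(H(t+\mathrm i\omega)-H(t)\big)+o(1).$$

Draw $t$ uniformly from $[-L,L]$. Cauchy's theorem on a rectangle gives
$$\Big|\int_{-L}^L\big(H(t+\mathrm i\omega)-H(t)\big)\,dt\Big|\le2|\omega|e^{\omega^2/2}.$$
Maximising over $g$,
$$\mathbb E\,\big|\mathbb E[e^{\mathrm i\omega W}\mid Y^*]-e^{-\omega^2/2}\big|\le\frac{|\omega|}{L}+o(1).$$

Now let $L=L_n\to\infty$ slowly enough that the left side tends to zero for every $\omega$ and the prior stays in $\mathcal M_{r_n}$. The left side is also at most $2|\omega|$, because $\mathbb E|W|\le1$. Esseen's smoothing inequality and dominated convergence give
$$\mathbb E\,\mathrm d_{\mathsf{KS}}\big(\mathrm{Law}(W\mid Y^*),\mathcal N(0,1)\big)\to0.$$
The $o_{\mathbb P}(1)$ remainder is a function of $Y$, whose law does not depend on the mechanism, so the same holds for $(Q-\mu_n)/\sigma_n$. The coverage bound follows because an interval of length $2z$ has standard normal mass at most $2\Phi(z)-1$. ∎
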